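\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Exact Equilibria of the Colonel Blotto Game\\ with an Arbitrary Winning Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double oracle algorithm for continuous games was tested on a Colonel Blotto game in which a battlefield is fully won only with a lead of at least $c$. If $1/c$ is an integer, this game reduces to the discrete Blotto game. We study it for every real $c>0$. For any number $n$ of equally weighted battlefields, we construct an exact equilibrium with $O(1/c)$ pure strategies. For unequal weights, we show that the players follow the D'Hondt rule of apportionment. If no battlefield dominates, the mean of every optimal strategy lies within $\ell^1$-distance $3c$ of a D'Hondt apportionment of the army in lots of size $c$, regardless of $n$. Under an explicit arithmetic condition, the agreement is exact and some optimal strategy uses at most $2/c+1$ pure strategies. For generic weights, this condition fails on a set of values of $1/c$ of density $2^{n-2}/(n-1)!$.
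\end{abstract}

\section{Introduction}

Strategy generation methods solve an infinite game through its finite subgames. They can return an exact solution only if the game has a finitely supported equilibrium. \citet{Adam} proved that one such method, the double oracle algorithm, converges along subsequences in every continuous zero-sum game. Their main test case is a Colonel Blotto game with unit budgets, in which the outcome on a battlefield grows linearly with the lead until the lead reaches a margin $c$. For $c=1/16$ and $c=1/32$, they found equilibria on the grid of mesh $c$. Unless $1/c$ is an integer, this grid does not meet the strategy set. We ask what the equilibria are for an arbitrary margin. Can their support still be finite, and where do they send the army?

Much is known about neighbouring models. In the classical game ($c=0$) without a dominant battlefield, the known equilibria spend in proportion to the weights on average \citep{GW,Laslier,Thomas}. \citet{Hart} solved the discrete game with equal weights and budgets; see \citet{Dz} for recent progress on unequal budgets. Discrete games with general weights can be solved by linear programming \citep{Ahm,Beh}, and the classical game admits an approximation scheme \citep{BG}. Continuous outcome functions have received less attention. \citet{CG} solved a contest for a single prize with a piecewise linear outcome function. \citet{Mazur} proved that finitely supported equilibria exist for two battlefields and a polynomial outcome function. We know of no earlier exact solution of the game of Adam et al.\ for general $c$.

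This paper gives two results. Theorem~\ref{thm:equal} solves the game with equal weights for every $n$ and every real $c$, with a support bound that does not depend on the arithmetic nature of $c$. Theorem~\ref{thm:main} locates the mean of every optimal strategy for general weights. Regard the battlefields as parties, their weights as votes, and $1/c$ as the number of seats. Then the mean differs from a D'Hondt apportionment by less than three seats in total, whereas the proportional allocation can be $n/2$ seats away. An arithmetic condition makes the agreement exact and yields a finitely supported equilibrium. Section~\ref{sec:ex} applies this to the ten-battlefield instance of Adam et al.\ and shows that exact agreement does not always hold.

\section{Basic Notions}

This section introduces the game, the apportionment rule, and the strategies used in the proofs.

\subsection{Colonel Blotto Game with a Margin}

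We measure forces in units of $c$, so the margin is $1$ and the budget is $B=1/c$. There are $n\ge2$ battlefields with weights $a_j>0$. Both players choose from $X=\{x\in\R^n\mid x\ge0,\ \sum_jx_j=B\}$, and Player~1 receives
\[
u(x,y)=\sum_{j=1}^n a_j\,l(x_j-y_j),\qquad l(z)=\max\{-1,\min\{z,1\}\}.
\]
We write $U$ for the expected utility. Since $u$ is antisymmetric, the value is $0$. A mixed strategy $p$ is \emph{optimal} if $U(p,y)\ge0$ for all $y\in X$. The equilibria are the pairs of optimal strategies.

The function $U$ depends only on one-dimensional marginals. If the $j$th marginal of $p$ is supported on $k_j$ points, Carath\'eodory's theorem gives a strategy with the same marginals whose support has size at most
\begin{equation}\label{eq:car}
1+\sum_j(k_j-1).
\end{equation}

A vector $L$ of positive integers determines the \emph{cell}
\[
C(L)=\{x\in X\mid L_j-1\le x_j\le L_j\text{ for all }j\}.
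\]
We call an integer vector $L$ \emph{even} or \emph{odd} according to the parity of $\sum_j(L_j-1)$. We call it \emph{balanced} if $L_i-1\le\sum_{j\ne i}(L_j-1)$ for all $i$.

If $B$ is an integer, all cells have integer vertices. Moreover, $U(\cdot,q)$ is affine on each cell when $q$ is supported on $\Z^n$. Hence every equilibrium of the subgame on $X\cap\Z^n$, which is the discrete Blotto game, is an equilibrium of the whole game. This explains the grids observed by \citet{Adam}.

\subsection{D'Hondt Allocations}

For $\lambda>0$ put $w_j=a_j/\lambda$. We call $\lambda$ a \emph{divisor} if the set
\[
M=\{m\in X\mid \lceil w_j\rceil-1\le m_j\le\lfloor w_j\rfloor\text{ for all }j\}
\]
is nonempty. The $\lceil B\rceil$th largest of the quotients $a_j/k$, $k=1,2,\dots$, counted with multiplicity, is always a divisor. The elements of $M$ are the \emph{D'Hondt allocations}. This is the usual rule \citep{BY}, except that tied seats may be shared and the last seat may be fractional.

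We use the classical description of this rule by harmonic numbers; see \citet{BLS}. Let $H$ be the continuous function with $H(0)=0$ and slope $1/k$ on $[k-1,k]$. The maximizers of $a_jH(t)-\lambda t$ over $t\ge0$ form the interval in the definition of $M$. Therefore $M$ is the set of maximizers of
\[
W(x)=\sum_ja_jH(x_j)
\]
on $X$. In particular, it does not depend on the divisor.

We call the \emph{game balanced} if every $L$ with $C(L)\cap M\ne\emptyset$ is balanced. Put $\alpha=\max_ja_j/\sum_ja_j$. A sufficient condition is
\begin{equation}\label{eq:bal}
(1-2\alpha)B\ge2(n-1),
\end{equation}
because such $L$ satisfy $w_j-2\le L_j-1\le w_j$, and $\sum_jw_j\ge B$. So for $\alpha<1/2$ the game is balanced for all small margins. For $\alpha\ge1/2$ it is optimal to put everything on a heaviest battlefield $i$, as this earns $a_il(B-y_i)-\sum_{j\ne i}a_jl(y_j)\ge0$.

\subsection{Comb Strategies}

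For a positive integer $k$, let $D_k=\{1-k,3-k,\dots,k-1\}$. If $Z$ is uniform on $D_k$, then
\begin{equation}\label{eq:comb}
\E\,l(z+Z)=l(z/k).
\end{equation}
Indeed, both sides are odd in $z$, with slope $1/k$ on $(-k,k)$ and slope $0$ elsewhere. Evenly spaced atoms of this kind are basic in the work of \citet{CG} and \citet{Hart}. The next lemma, proved in Appendix~\ref{app:coupling}, couples them so that the budget is met exactly. Its first item is due to \citet{Hart} when all $L_j$ are equal.

\begin{lemma}\label{lem:coupling}
Let $L$ be a balanced vector of positive integers. There are random variables $Z_j$, uniform on $D_{L_j}$, with the following properties.
\begin{enumerate}
\item If $L$ is even, then $\sum_jZ_j=0$.
\item If $L$ is odd and $i$ is a prescribed index with $L_i$ maximal, then $S=-\sum_jZ_j$ is uniform on $\{-1,1\}$, and each $Z_j$ with $j\ne i$ is independent of $S$.
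\end{enumerate}
\end{lemma}

Let $L$ be balanced and $\mu\in C(L)$. We call $(\mu,L)$ \emph{admissible} in two cases, and define its \emph{comb strategy} as follows.
\begin{itemize}
\item If $L$ is even, play $\mu+Z$.
\item If $L$ is odd and $\sum_{j\ne i}\dist(\mu_j,\Z)\ge1$ for some $i$ with $L_i$ maximal, choose $b$ with $b_i=0$, $0\le b_j\le\dist(\mu_j,\Z)$ and $\sum_jb_j=1$. Play $\mu+Sb+Z$.
\end{itemize}

\begin{proposition}\label{prop:comb}
The comb strategy $p$ of an admissible pair $(\mu,L)$ is supported in $X$, has mean $\mu$, and satisfies
\begin{equation}\label{eq:guar}
U(p,y)\ge\sum_j\frac{a_j}{L_j}(\mu_j-y_j)\qquad\text{for all }y\in X.
\end{equation}
Consequently, the mean $\bar y$ of every optimal strategy satisfies
\begin{equation}\label{eq:test}
\sum_j\frac{a_j}{L_j}(\bar y_j-\mu_j)\ge0.
\end{equation}
\end{proposition}

\begin{proof}
In the even case put $b=0$ and $S=0$. The coordinates of $\mu+Sb+Z$ sum to $B$. They are nonnegative because $\mu_j+Sb_j\in[L_j-1,L_j]$. For each $j$, the variables $Sb_j$ and $Z_j$ are independent and have mean zero. By \eqref{eq:comb}, the expected outcome on battlefield $j$ is $\E\,l((\mu_j+Sb_j-y_j)/L_j)$. The argument of $l$ is at most $1$, and $l(z)\ge z$ for $z\le1$. This proves \eqref{eq:guar}. Integrating it against an optimal $q$ and using $U(p,q)\le0$ gives \eqref{eq:test}.
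\end{proof}

\section{Equal Weights}

For odd $n$, comb strategies leave out infinitely many open intervals of budgets. These intervals contain no integers, so they do not arise in the discrete game. To cover them we need one more coupling, which is constructed in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:tri}
Let $r\ge1$ be an integer, $h=\lceil r/2\rceil$ and $\eta=1/(r(r+1))$. There are random variables $\sigma,\tau$ with
\[
\Pr(\sigma=k)=\Pr(\tau=k)=2\eta k,\qquad k=1,\dots,r,
\]
such that the absolute value of $\delta=2(\sigma-\tau)-1$ is uniform on $\{1,3,\dots,2h-1\}$.
\end{lemma}

\begin{theorem}\label{thm:equal}
Let all weights be equal. For every $n\ge2$ and every real $B>0$, there is an optimal strategy supported on at most $4B+5$ points.
\end{theorem}

\begin{proof}
Assume $a_j=1$ and put $k=\lfloor B/n\rfloor$. Every constant vector $L$ is balanced, and for such $L$ the right-hand side of \eqref{eq:guar} vanishes. So an admissible pair with constant $L$ gives an optimal strategy.

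\emph{Case 1: $nk$ is even, or $B=nk$.} Put $\mu_j=B/n$. Take $L_j=k+1$ if $nk$ is even, and $L_j=k$ otherwise. Then $L$ is even and $\mu\in C(L)$. The bound \eqref{eq:car} is at most $B+1$.

\emph{Case 2: $nk$ is odd and $1\le B-nk\le n-1$.} Now $n\ge3$. Take $L_j=k+1$ and $\mu_1=\mu_2=k+\frac12$, and divide the rest of the budget equally. The pair is admissible with $i=3$. The bound \eqref{eq:car} is at most $n(2k+1)+1\le3B+1$.

\emph{Case 3: all other budgets.} Here $n$ is odd and $B=nr+\vartheta$ for an integer $r\ge1$, where either $r$ is odd and $\vartheta\in(0,1)$, or $r$ is even and $\vartheta\in(-1,0)$. Take $\sigma,\tau,\delta$ from Lemma~\ref{lem:tri}. Using an independent fair coin, let $(Y_1,Y_2,Y_3)$ be one of the triples
\begin{equation}\label{eq:triples}
(2\sigma-1+\vartheta,\ 2r-2\tau,\ r-\delta),\qquad
(2\tau+\vartheta,\ 2r+1-2\sigma,\ r+\delta).
\end{equation}
Both sum to $3r+\vartheta$. Fill the other $n-3$ coordinates with pairs $(r+Z,r-Z)$, where $Z$ is uniform on $D_{2h}$. All coordinates lie in $[0,T]$ with $T=2r+\vartheta$. Let $q$ be the law of a uniformly random permutation of $Y$. Then
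\[
U(x,q)=\frac1n\sum_jF(x_j),\qquad F(t)=\sum_j\E\,l(t-Y_j).
\]

For almost every $t$, the derivative $F'(t)$ is the expected number of coordinates of $Y$ in $(t-1,t+1)$. Each of $Y_3,\dots,Y_n$ is uniform on $r+D_{2h}$. It contributes at most $1/(2h)$, with equality on $(r-2h,r+2h)\supseteq(0,T)$. The first two coordinates satisfy
\begin{align*}
\Pr(Y_1=z+\vartheta)&=\eta\lceil z/2\rceil, & z&=-1,\dots,2r,\\
\Pr(Y_2=z)&=\eta(r-\lfloor z/2\rfloor), & z&=0,\dots,2r+1.
\end{align*}
For $0<t<T$ they contribute $\eta(\lfloor t-\vartheta\rfloor+1)$ and $\eta(2r-\lfloor t\rfloor)$, respectively. For $t>T$ only the values $Y_1=T$ and $Y_2=2r-1$ can count, and they contribute at most $\eta(r+1)\le2r\eta$. Hence
\[
F'(t)\le\frac{n-2}{2h}+\eta\bigl(2r+1+\lfloor t-\vartheta\rfloor-\lfloor t\rfloor\bigr)
\]
for almost all $t>0$, with equality for $t<T$.

Let $\{t\}$ denote the fractional part and put $\theta=\{B\}$. For a suitable constant $\kappa$, the last bound equals $\kappa-\eta$ if $\{t\}<\theta$, and $\kappa$ otherwise. Integration gives
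\[
F(t)\le F(0)+\kappa t-\eta g(t),\qquad g(t)=\theta\lfloor t\rfloor+\min\{\{t\},\theta\},
\]
with equality on $[0,T]$. Here $g$ is the mixed-integer rounding function \citep{NW}. It is subadditive, because $g(t)$ is the largest measure that the set $\{s\mid\{s\}<\theta\}$ has in an interval of length $t$. Thus $\sum_jg(x_j)\ge g(B)$ on $X$, with equality when only one coordinate of $x$ is fractional. We obtain
\[
nU(x,q)\le nF(0)+\kappa B-\eta g(B)\qquad\text{for all }x\in X,
\]
with equality on the support of $q$. Since $U(q,q)=0$, the constant on the right is zero, and $q$ is optimal. Each marginal of $q$ has at most $4r+1$ atoms, so \eqref{eq:car} is at most $4nr+1\le4B+5$.
\end{proof}

For instance, let $n=3$ and $B=3+\vartheta$ with $0<\vartheta<1$. By \eqref{eq:triples}, it is optimal to play a random permutation of $(0,1+\vartheta,2)$ or of $(0,1,2+\vartheta)$, each with probability $1/2$.

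\section{General Weights}

Inequality \eqref{eq:test} says that a supergradient of $W$ at $\mu$ has a nonnegative inner product with $\bar y-\mu$. If it held at every $\mu$, the mean $\bar y$ would maximize $W$. The only difficulty comes from odd cells, where not every point is admissible.

To measure this difficulty, fix a divisor $\lambda$. Put $v_j=1$ if $w_j<1$. Otherwise put
\[
v_j=k+(k+1)(1-k/w_j),\qquad k=\lfloor w_j\rfloor.
\]
In the latter case, a random $L_j\in\{k,k+1\}$ with mean $v_j$ satisfies $\E[a_j/L_j]=\lambda$. The corresponding mixture of two combs is familiar from discrete all-pay auctions; see \citet{DJ}. Define
\[
\Delta(\lambda)=\min\{\|v-K\|_1\mid K\in\Z^n\text{ is odd}\}.
\]

\begin{theorem}\label{thm:main}
Consider a balanced game with any real budget $B>0$, and let $\lambda$ be a divisor.
\begin{enumerate}
\item For the mean $\bar y$ of every optimal strategy, there is a D'Hondt allocation $m$ with $\|\bar y-m\|_\infty\le1$ and $\|\bar y-m\|_1<3$.
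\item If $\Delta(\lambda)\ge1$, every D'Hondt allocation is the mean of an optimal strategy supported on at most $2B+1$ points.
\item If $\Delta(\lambda)>1$, the means of optimal strategies are exactly the D'Hondt allocations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Let $m\in M$ be closest to $\bar y$ in the $\ell^1$-norm, and assume $d=\bar y-m\ne0$. Choose $K$ such that $m+sd\in C(K)$ for all small $s\ge0$. For $s>0$ these points do not maximize $W$, so
\[
G:=-\sum_j\frac{a_jd_j}{K_j}>0.
\]
The vector $K$ is balanced. It is odd, since otherwise \eqref{eq:test} for $(m,K)$ would give $G\le0$. The numbers $\sum_{j\ne i}(K_j-1)-(K_i-1)$ are then odd and nonnegative, hence at least $1$. So $K$ remains balanced when one coordinate changes by $1$.

We claim that $\bar y\in C(K)$. Otherwise, let $\mu=m+sd$ with $s<1$ be the last point of the segment from $m$ to $\bar y$ that lies in $C(K)$. For some $k$, either $d_k>0$ and $\mu_k=K_k$, or $d_k<0$ and $\mu_k=K_k-1$. In the second case $\mu_k>\bar y_k\ge0$, so $K_k\ge2$. Obtain $L$ from $K$ by adding the sign of $d_k$ to $K_k$. Then $L$ is even and balanced, and $\mu\in C(L)$. But
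\[
\sum_j\frac{a_j}{L_j}(\bar y_j-\mu_j)=(1-s)\sum_j\frac{a_jd_j}{L_j}<-(1-s)G<0,
\]
which contradicts \eqref{eq:test}. This proves the claim, and hence $\|d\|_\infty\le1$.

Now take $\mu=m+d/2$. Both $m$ and $\bar y$ lie in $C(K)$, so $\dist(\mu_j,\Z)\ge|d_j|/2$. Let $K_i$ be maximal. If $\sum_{j\ne i}|d_j|\ge2$, then $(\mu,K)$ is admissible and \eqref{eq:test} gives $-G/2\ge0$, which is false. Therefore $\|d\|_1<2+|d_i|\le3$.

\emph{Item 2.} We use a theorem of \citet{Jer}. A point of a unit lattice cube is a convex combination of the vertices of one parity if and only if its $\ell^1$-distance from every vertex of the other parity is at least $1$. So there is a random even vector $L$ with $\E L=v$ and $L_j\in\{\lfloor v_j\rfloor,\lceil v_j\rceil\}$. Fix $m\in M$. Each battlefield is of one of three kinds.
\begin{itemize}
\item If $w_j<1$, then $m_j=0$ and $L_j=1$.
\item If $w_j$ is an integer, then $m_j\in[w_j-1,w_j]$ and $L_j=w_j$.
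\item Otherwise $m_j=\lfloor w_j\rfloor$ and $L_j\in\{m_j,m_j+1\}$.
\end{itemize}
Thus $m\in C(L)$, and $(m,L)$ is admissible. Let $p$ draw $L$ and then play the comb strategy of $(m,L)$. Its mean is $m$. We have $\E[a_j/L_j]=\lambda$ except on battlefields of the first kind, where $a_j<\lambda$ and $m_j-y_j\le0$. By \eqref{eq:guar},
\[
U(p,y)\ge\lambda\sum_j(m_j-y_j)=0.
\]
The $j$th marginal of $p$ has at most $2m_j+1$ atoms, so \eqref{eq:car} is at most $2B+1$.

\emph{Item 3.} By Item 2, it remains to show that $\bar y\notin M$ implies $\Delta(\lambda)\le1$. Take $m,d,K,G$ as in Item 1 and put $\varphi_j(k)=(a_j/k-\lambda)d_j$. Since $\sum_jd_j=0$, we have $\sum_j\varphi_j(K_j)=-G$. We show that
\begin{equation}\label{eq:each}
-\varphi_j(K_j)\ge G\,|v_j-K_j|\qquad\text{for all }j.
\end{equation}
The number $\varphi_j(K_j)$ is a directional derivative of $a_jH(t)-\lambda t$ at its maximizer $m_j$, so it is nonpositive. This settles the case $v_j=K_j$.

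If $v_j\ne K_j$, the list above shows that $m_j$ is a positive integer, $K_j\in\{m_j,m_j+1\}$ and $v_j\in[m_j,m_j+1]$. Let $K_j'$ be the other element of $\{m_j,m_j+1\}$. Replacing $K_j$ by $K_j'$ gives an even vector whose cell contains $m$. It is balanced, so \eqref{eq:test} at $\mu=m$ yields $\varphi_j(K_j')-\varphi_j(K_j)\ge G$. With $\rho=|v_j-K_j|$, the definition of $v_j$ gives
\[
(1-\rho)\varphi_j(K_j)+\rho\,\varphi_j(K_j')=0.
\]
These two relations imply \eqref{eq:each}. Summing over $j$, we get $\|v-K\|_1\le1$. Since $K$ is odd, $\Delta(\lambda)\le1$.
\end{proof}

The iterates of the double oracle algorithm need not converge. However, all their weak limit points are equilibria \citep[Theorem 3.1]{Adam}. Suppose that Item 3 applies and $M=\{m\}$. By compactness, the means of the whole sequence of iterates then converge to $m$, for any initial strategy sets and any choice of best responses.

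The next statement, proved in Appendix~\ref{app:proofs}, shows how often Item 3 applies.

\begin{proposition}\label{prop:density}
Let $n\ge3$ and let the weights be linearly independent over $\mathbb Q$. Let $\lambda_N$ be the $N$th largest quotient $a_j/k$, which is a divisor for all $B\in(N-1,N]$. The integers $N$ with $\Delta(\lambda_N)\le1$ have natural density $2^{n-2}/(n-1)!$.
\end{proposition}

This density equals $1$ for $n=3$ and $1/3$ for $n=5$, and it is below $10^{-3}$ for $n=10$. If $\alpha<1/2$, then by \eqref{eq:bal} all three items hold for every sufficiently large budget outside the exceptional intervals.

\section{Examples}\label{sec:ex}

\begin{example}
\citet{Adam} run their algorithm with $a=(3,4,\dots,12)$ and $c=1/16$. The number $\lambda=3.6$ is a divisor, and the only D'Hondt allocation is
\[
m=(0,1,1,1,1,2,2,2,3,3).
\]
If $m\in C(L)$, then $L_i-1\le3$ and $\sum_{j\ne i}(L_j-1)\ge5$, so the game is balanced. The weights $5,9,12$ give $v_j=1.56,\,2.6,\,3.4$, whence $\Delta(\lambda)\ge1.24$. In the original units, every optimal strategy therefore has mean exactly $m/16$.
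\end{example}

\begin{example}
Take $k\ge3$ battlefields of weight $3$, another $k$ of weight $1$, and $B=2k$. The divisor $\lambda=5/4$ assigns two seats to each heavy battlefield and none to the light ones. The game is balanced, and $v_j=5/2$ on the heavy battlefields gives $\Delta(\lambda)\ge k/2>1$. Hence every optimal strategy abandons all light battlefields, which carry a quarter of the total weight. Its mean has $\ell^1$-distance $n/2$ from the proportional allocation.
\end{example}

\begin{example}
The conclusions of Items 2 and 3 can fail without the condition on $\Delta$. Let $a=(4,4,3)$ and $B=6$. The game is balanced and $M=\{(2,2,2)\}$. Suppose that an optimal $q$, the law of $Y$, has this mean. For $\mu=(2,2,2)$ and $L=(3,2,2)$, a comb strategy plays
\[
(0,3,3),\ (4,1,1),\ (2,1,3),\ (2,3,1)\quad\text{with probabilities }\tfrac13,\tfrac13,\tfrac16,\tfrac16.
\]
By \eqref{eq:guar}, this strategy and its permutations earn at least $0$ against $q$, hence exactly $0$. Equality in \eqref{eq:guar} forces $Y_j\le4$ almost surely. Moreover, all permutations of the four points earn $0$. Writing $f_j(t)=a_j\E\,l(t-Y_j)$, we conclude that $f_j(3)-f_j(1)=\beta$ and $f_j(4)-f_j(0)=2\beta$ for some $\beta$ independent of $j$. For $y\in[0,4]$ we have
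\[
2\bigl[l(4-y)-l(-y)\bigr]-\bigl[l(3-y)-l(1-y)\bigr]=2+\dist(y,2\Z).
\]
So $\rho_j=\E\dist(Y_j,2\Z)$ satisfies $a_j(2+\rho_j)=3\beta$. This means $\rho_1=\rho_2$ and $\rho_3=(2+4\rho_1)/3$. Since $\sum_jY_j=6$, we also have $\rho_3\le\rho_1+\rho_2$. It follows that $\rho_1\ge1$ and $\rho_3\ge2$, which is impossible.
\end{example}

\section{Conclusions}

With equal weights, the Blotto game with margin $c$ has an exact equilibrium of size $O(1/c)$ for every real $c$. With general weights and no dominant battlefield, every optimal strategy follows the D'Hondt rule on average, up to less than three seats. When $\Delta(\lambda)>1$ it does so exactly. We have not decided whether a finitely supported equilibrium exists for all unequal weights and all margins. Our results leave this open for unbalanced games and for games with $\Delta(\lambda)<1$ for every divisor.

\appendix

\section{Couplings of Uniform Distributions}\label{app:coupling}

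We use standard facts about representations of $SU(2)$; see \citet{Edm}. Let $V_k$ be the irreducible unitary representation of dimension $k$. It is self-dual and has an orthonormal basis of weight vectors indexed by $D_k$. Its spin operators $\mathbf J=(J_1,J_2,J_3)$ satisfy $\mathbf J\cdot\mathbf J=(k^2-1)/4$. The Clebsch--Gordan rule reads
\[
V_P\otimes V_Q=V_{|P-Q|+1}\oplus V_{|P-Q|+3}\oplus\dots\oplus V_{P+Q-1}.
\]

Consider a tensor product of such representations. Let $\rho$ be a positive semidefinite operator of trace $1$ whose range consists of invariant vectors. Its diagonal in the product basis is a probability distribution on tuples of weights. These weights sum to zero, because invariant vectors have total weight zero. The marginal distributions are the diagonals of the partial traces of $\rho$, and these partial traces commute with $SU(2)$. By Schur's lemma, each single weight is uniformly distributed. For three factors, the probabilities are the squares of Wigner's $3j$-symbols.

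\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $R=L_i$ be maximal. Split the other indices into two groups, always adding the next index to a group with the smaller sum of $L_j-1$. Denote the final sums by $P-1$ and $Q-1$. Then $|P-Q|\le R-1$, and $P+Q\ge R+1$ because $L$ is balanced. The tensor products of the $V_{L_j}$ over the two groups contain $V_P$ and $V_Q$, respectively. So $V_P\otimes V_Q\otimes V_R$ embeds isometrically and equivariantly in $\bigotimes_jV_{L_j}$, group by group.

\emph{Item 1.} Here $P+Q+R$ is odd, so $V_R$ occurs in $V_P\otimes V_Q$. Hence there is an invariant unit vector. Let $\rho$ be the orthogonal projection onto it.

\emph{Item 2.} Here $P+Q+R$ is even, so
\[
P=y+z,\qquad Q=x+z,\qquad R=x+y
\]
for positive integers $x,y,z$. Add a factor $V_2$ with spin operators $\mathbf J^0$. Its weight will be $S$. Let $\mathcal I$ be the space of invariant vectors in $V_P\otimes V_Q\otimes V_R\otimes V_2$. It suffices to find $\rho$ on $\mathcal I$ whose partial traces onto $V_P\otimes V_2$ and $V_Q\otimes V_2$ are scalar. These remain product operators under the embedding, which makes each group independent of $S$.

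We have $V_P\otimes V_2=V_{P+1}\oplus V_{P-1}$, and each summand occurs once in $V_Q\otimes V_R$. Thus $\dim\mathcal I=2$. By the formula for $\mathbf J\cdot\mathbf J$, the operator $T_P=1+4\,\mathbf J^P\cdot\mathbf J^0$ equals $\pm P$ on $V_{P\pm1}$. It preserves $\mathcal I$ and has the two eigenvalues $\pm P$ there. Define $T_Q$ and $T_R$ in the same way. The total spin vanishes on $\mathcal I$, so on this space
\[
T_P+T_Q+T_R=3-4\,\mathbf J^0\cdot\mathbf J^0=0.
\]

Give the traceless Hermitian operators on $\mathcal I$ the inner product $\langle A,A'\rangle=\frac12\tr(AA')$. The norm of such an operator is its largest eigenvalue. Therefore $T_P,T_Q,T_R$ form a triangle with sides $P,Q,R$. With $\omega=z(x+y+z)$, we get $PQ=xy+\omega$ and $\langle T_P,T_Q\rangle=xy-\omega$. The operator $A$ in the span of $T_P,T_Q$ with $\langle A,T_P\rangle=\langle A,T_Q\rangle=1$ satisfies
\[
\|A\|^2=\frac{P^2+Q^2-2\langle T_P,T_Q\rangle}{P^2Q^2-\langle T_P,T_Q\rangle^2}
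=\frac{(x-y)^2+4\omega}{4xy\omega}\le1,
\]
since $|x-y|\le\omega$ and $|x-y|\le xy-1$. Hence $\rho=(1+A)/2$ is positive semidefinite on $\mathcal I$, has trace $1$, and satisfies $\tr(\rho T_P)=\tr(\rho T_Q)=1$. Extend it by zero outside $\mathcal I$.

The partial trace $\rho'$ of $\rho$ onto $V_P\otimes V_2$ commutes with $SU(2)$, so it is a linear combination of $1$ and $T_P$. It is therefore determined by $\tr\rho'=1$ and $\tr(\rho'T_P)=1$. The scalar $1/(2P)$ satisfies both equations, because $T_P$ has trace $P(P+1)-P(P-1)=2P$ on $V_P\otimes V_2$. Thus $\rho'$ is scalar. The same argument applies to $Q$.
\end{proof}

\section{Remaining Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
For $k=1,\dots,r$, define a permutation $\pi_k$ of $I_k=\{r-k+1,\dots,r\}$. If $k=2e-1$, it is the cyclic shift upward by $e$. If $k=2e$, it reverses each of the two halves of $I_k$. Choose $(k,\tau)$ uniformly among the $r(r+1)/2$ pairs with $\tau\in I_k$, and put $\sigma=\pi_k(\tau)$. Each $z\in\{1,\dots,r\}$ lies in exactly $z$ of the intervals, so $\sigma$ and $\tau$ have the required law.

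For $k=2e-1$, the difference $\sigma-\tau$ is $e$ or $1-e$. So $|\delta|=2e-1$ for all $2e-1$ pairs. For $k=2e$, the values of $\delta$ on each half are $2e-3,2e-7,\dots,1-2e$. This list contains exactly one of $\pm t$ for every odd $t$ between $1$ and $2e-1$. Consequently, for $e=1,\dots,h$, the number of pairs with $|\delta|=2e-1$ is
\[
(2e-1)+2(\lfloor r/2\rfloor-e+1)=2\lfloor r/2\rfloor+1,
\]
which does not depend on $e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
The quotients are distinct, and $(\lambda_N)$ merges the $n$ sequences $(a_i/k)_{k\ge1}$. It suffices to find the density within each of them. For $\lambda=a_i/k$ we have $v_i=k$. Therefore $\Delta(\lambda)\le1$ holds exactly when $(v_j)_{j\ne i}$ lies in a closed unit $\ell^1$-ball centred at a point of $\Z^{n-1}$ of a certain parity, which depends only on $k\bmod2$. These balls have disjoint interiors and volume $2^{n-1}/(n-1)!$, and their centres have density $1/2$. Their union is periodic modulo $2$ and has a boundary of measure zero.

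By Weyl's theorem, $(ka_j/a_i)_{j\ne i}$ is equidistributed modulo $2$, both along even $k$ and along odd $k$. Since $|v_j-w_j|\le1/(4w_j)\to0$, the same holds for $(v_j)_{j\ne i}$. The density is thus $2^{n-2}/(n-1)!$.
\end{proof}

\end{document}
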